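\documentclass[aps,groupedaddress,floatfix]{revtex4}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\begin{document}

\title{Two directed polymers with a common free end point:\\
exact equivalence with a hard wall and the GSE Tracy-Widom distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider two mutually avoiding directed polymers on the whole line, in the same
white noise potential, whose final points coincide but are otherwise free.
We prove that at every fixed length $t$ their partition function has the same law
as that of a single polymer of length $2t$ which lives next to a hard wall and touches
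it once. The identity holds jointly in the two initial points, taken on opposite sides
of the origin. When the initial points coincide, the free energy fluctuations converge
as $t\to\infty$ to the Tracy-Widom distribution of the Gaussian symplectic ensemble.
We also prove that this distribution describes the maximum of the sum of the two top
curves of the parabolic Airy line ensemble.
\end{abstract}

\maketitle

\section{Introduction}

A directed polymer in a one-dimensional random medium is a path $\phi(\tau)$,
$0\le\tau\le t$, with the energy
\begin{equation}
H[\phi]=\int_0^t d\tau\,\Bigl\{\frac12\bigl[\partial_\tau\phi\bigr]^2-\xi(\tau,\phi(\tau))\Bigr\},
\end{equation}
where $\xi$ is a space-time white noise. We use units in which the temperature and the
strength of the disorder are equal to one. The partition function $Z(t;a,x)$ of the paths
with $\phi(0)=a$ and $\phi(t)=x$ is the It\^o solution of
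$\partial_tZ=\frac12\partial_x^2Z+\xi Z$ started from $\delta_a$. Its mean is the heat
kernel $p_t(x-a)$, and its logarithm solves the Kardar-Parisi-Zhang (KPZ) equation.

The free energy fluctuates on the scale $t^{1/3}$, with a limit law that depends on the
boundary conditions. A fixed end point gives the Tracy-Widom distribution $F_2$ of the
Gaussian unitary ensemble \cite{GUE}. A free end point gives the distribution $F_1$ of the
orthogonal ensemble (GOE). Calabrese and Le Doussal obtained this by the replica Bethe
ansatz \cite{CLD}, and the derivation of Dotsenko \cite{D12} leads directly to the
representation \cite{FS}
\begin{equation}
\label{F1}
F_1(s)=\det(1-B_s),\qquad B_s(x,y)=\Ai(x+y+s),\qquad x,y>0 .
\end{equation}
Since $F_2(s)=\det(1-B_s^2)$, the distribution of the symplectic ensemble (GSE) \cite{TW}
is built from the same operator. In the normalization of \cite{BR},
\begin{equation}
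\label{F4}
F_4(s)=\frac12\Bigl[F_1(s)+\frac{F_2(s)}{F_1(s)}\Bigr]
=\frac12\bigl[\det(1-B_s)+\det(1+B_s)\bigr].
\end{equation}
In polymer problems, however, $F_4$ is associated with a different geometry, in which the
polymer is confined to a half-line and attached to the wall \cite{BR,GLD,IMS}.
We show here that $F_4$ also comes from a free boundary condition on the whole line,
and that the two geometries are exactly equivalent already at finite $t$.

We need two reference systems, labelled by the number of particles $\nu$.
For $\nu=1$, one Brownian particle is killed at the origin. Its state is
$\mathbf x=x\ge0$, and we put $h(\mathbf x)=x$. For $\nu=2$, two Brownian particles on the
whole line are killed when they meet. Their state is $\mathbf x=(x_1,x_2)$ with
$x_1\le x_2$, and we put $h(\mathbf x)=x_2-x_1$. The reduced propagators
\begin{equation}
\label{g}
g^{(1)}_t(x,y)=\frac{p_t(y-x)-p_t(y+x)}{xy},\qquad
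g^{(2)}_t(\mathbf x,\mathbf y)=\frac{\det[p_t(y_j-x_i)]_{i,j=1,2}}{h(\mathbf x)h(\mathbf y)}
\end{equation}
extend to positive continuous functions at $h=0$. So the bridge from $\mathbf x$ at time
$s$ to $\mathbf y$ at time $s'$, conditioned not to be killed, is defined for all states.
Let $\rho_k(s_1,z_1;\dots;s_k,z_k)$ be the density for this bridge to have a particle at
$z_i$ at time $s_i$ for every $i$. The polymer partition functions are
\begin{equation}
\label{chaos}
Z^{(\nu)}(s,\mathbf x;s',\mathbf y)=g^{(\nu)}_{s'-s}(\mathbf x,\mathbf y)
\Bigl[1+\sum_{k\ge1}\int_{s<s_1<\dots<s_k<s'}\rho_k\prod_{i=1}^k\xi(ds_i\,dz_i)\Bigr].
\end{equation}
These are standard objects. The product $xyZ^{(1)}$ is the propagator of the stochastic
heat equation with the Dirichlet boundary condition. The function $Z^{(2)}$ describes two
mutually avoiding polymers, and \cite{OW}
\begin{equation}
\label{KM}
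h(\mathbf x)h(\mathbf y)\,Z^{(2)}(0,\mathbf x;t,\mathbf y)=\det[Z(t;x_i,y_j)]_{i,j=1,2}.
\end{equation}

For $a,b\ge0$, consider two mutually avoiding polymers which start at $-a$ and $b$ and
have a common free end point:
\begin{equation}
\label{free}
Z^{\rm free}_t(a,b)=\int_{-\infty}^{+\infty}dx\;Z^{(2)}\bigl(0,(-a,b);t,(x,x)\bigr).
\end{equation}
Consider also one polymer on the half-line which goes from $a$ to $b$ and touches the wall once:
\begin{equation}
\label{wall}
Z^{\rm wall}_t(a,b)=
\begin{cases}
Z^{(1)}(0,a;t,b), & ab=0,\\[2mm]
\displaystyle\frac{ab}{2(a+b)}\int_0^tds\;Z^{(1)}(0,a;s,0)\,Z^{(1)}(s,0;t,b), & a,b>0 .
\end{cases}
\end{equation}

\begin{theorem}
\label{thm1}
For every fixed $t>0$,
\begin{equation}
\label{main}
\bigl\{Z^{\rm free}_t(a,b)\bigr\}_{a,b\ge0}\;\eqd\;\bigl\{Z^{\rm wall}_{2t}(a,b)\bigr\}_{a,b\ge0}
\end{equation}
in the sense of finite-dimensional distributions.
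\end{theorem}

Already for $a=0$, this expresses the whole fixed-time profile of the half-line KPZ
equation, with a droplet at a hard wall, through polymers in full space. The value at
the wall can be obtained for every other wall parameter as well.

\begin{corollary}
\label{cor}
Let $A\in\mathbb R$, and let $Z_A(t,x)$ solve the stochastic heat equation on $x\ge0$ with
$\partial_xZ_A=AZ_A$ at $x=0$ and initial condition $\delta_0$, as in \cite{Parekh}.
If $\mathcal B$ is a standard Brownian motion independent of $\xi$, then for every $t>0$
\begin{equation}
Z_A(2t,0)\;\eqd\;\int_0^\infty da\;a\,e^{\mathcal B(a)-(A+1/2)a}\,Z^{\rm free}_t(a,0).
\end{equation}
\end{corollary}

To describe the limit $t\to\infty$, let $\mathcal A_1>\mathcal A_2>\dots$ be the stationary
Airy line ensemble \cite{CH14}.

\begin{theorem}
\label{thm2}
For every real $s$,
\begin{align}
\label{airy}
\Prob\Bigl(\max_{y\in\mathbb R}\bigl[\mathcal A_1(y)+\mathcal A_2(y)-2y^2\bigr]\le2^{1/3}s\Bigr)&=F_4(s),\\
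\label{gsefree}
\lim_{t\to\infty}\Prob\Bigl(\ln Z^{\rm free}_t(0,0)+\frac t{12}\le t^{1/3}s\Bigr)&=F_4(s),\\
\label{gsewall}
\lim_{t\to\infty}\Prob\Bigl(\ln Z^{\rm wall}_t(0,0)+\frac t{24}\le(t/2)^{1/3}s\Bigr)&=F_4(s).
\end{align}
\end{theorem}

Eq.~(\ref{airy}) is the symplectic counterpart of Johansson's identity
$\Prob(\max_y[\mathcal A_1(y)-y^2]\le2^{-2/3}s)=F_1(s)$ \cite{J,CQR}. Together with
$\Prob(\mathcal A_1(0)\le s)=F_2(s)$, it shows that all three Tracy-Widom laws can be read
off the two top Airy curves. Eq.~(\ref{gsewall}) is the replica prediction of Gueudr\'e and
Le Doussal \cite{GLD}. For walls with a finite parameter $A$, exact formulas and limit
theorems were proved in \cite{BBCW,IMS}.

The closest earlier result that we know belongs to the theory of crystals. Jang and Kwon
\cite{JK} introduced ``double paths'' in a triangular array, and proved that maxima over
them give the shape in the Burge correspondence of type $D$. Double paths are the lattice
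version of the configurations in $Z^{\rm free}_t(0,0)$, and their theorem is the zero
temperature, one-point counterpart of our lattice identity, Theorem~\ref{thm3}.
At positive temperature two other identities between full space and half-space are close
to ours. Bisi, O'Connell and Zygouras \cite{BOZ} matched two log-gamma polymers which have
a common end point, and are allowed to intersect, with a polymer at a critical wall.
Barraquand and Wang \cite{BW} matched a point-to-point polymer in full space with a
half-space polymer with a free end. Related questions for Airy sheets are studied in
\cite{Syed}. The origin of the tools we use is indicated where they appear.

In Section II we prove the lattice version of Theorem~\ref{thm1}, by showing that two
random triangular matrices have the same law. This is the main step. Section III takes the
continuum limit. Theorem~\ref{thm2} is proved in Section IV, using the reflection principle
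and the known convergence of the KPZ line ensemble. Section V collects the key points.

\section{Mapping to random triangular matrices}

Fix $\theta>0$. To the cells $(i,j)\in\mathbb Z^2$ with $i<j$ we attach independent weights
$w_{ij}$ with the density $\Gamma(\theta)^{-1}w^{-\theta-1}e^{-1/w}$ of the log-gamma
polymer \cite{Sep}. As in a matrix, $i$ grows downwards and $j$ to the right. The weight of
a system of paths is the product of the weights of its cells.

A \emph{leg} is a path with steps $(i,j)\to(i+1,j)$ or $(i,j-1)$ which ends on the line
$j=i+1$. For $n\ge2$ and $m,l\ge0$ define:
\begin{itemize}
\item $\mathcal Z^{\rm free}_n(m,l)$, the total weight of the pairs of disjoint legs which
start at $(1-l,n)$ and $(1,n+m)$, and end at $(k-1,k)$ and $(k,k+1)$ for some $k$;
\item $\mathcal Z^{\rm wall}_n(m,l)$, the total weight of the down-right paths from $(1-m,1)$
to $(n,n+l)$ which stay in $i\le j$ and visit the diagonal $i=j$ exactly once. The diagonal
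cell has weight one.
\end{itemize}

\begin{theorem}
\label{thm3}
For every $\theta>0$ and $n\ge2$,
$\{\mathcal Z^{\rm free}_n(m,l)\}_{m,l\ge0}\eqd\{\mathcal Z^{\rm wall}_n(m,l)\}_{m,l\ge0}$.
\end{theorem}

We first write both fields as matrix products. For $x\in(0,\infty)^n$ let $E(x)$ be the
upper triangular matrix with entries $E(x)_{pq}=x_px_{p+1}\cdots x_q$, $p\le q$. Put
\begin{equation}
E_j=E(w_{1j},\dots,w_{nj})\quad(j>n),\qquad E_i=E(w_{i1},\dots,w_{in})\quad(i\le0).
\end{equation}
These matrices are independent and identically distributed. They are also independent of
the weights in the triangle $1\le i<j\le n$.

Let $e_k$, $k\in\mathbb Z$, be basis vectors. Define vectors $\psi(i,j)$ and a skew form
$\omega$ by
\begin{equation}
\label{psi}
\psi(k,k+1)=w_{k,k+1}e_k,\qquad
\psi(i,j)=w_{ij}\bigl[\psi(i+1,j)+\psi(i,j-1)\bigr]\quad(j-i\ge2),
\end{equation}
\begin{equation}
\omega(f,f')=\sum_k\bigl(f_{k-1}f'_k-f_kf'_{k-1}\bigr).
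\end{equation}
The $k$-th component of $\psi(i,j)$ is the weight of the legs from $(i,j)$ to $(k,k+1)$.
It vanishes unless $i\le k<j$. By the Lindstr\"om-Gessel-Viennot (LGV) lemma,
$\mathcal Z^{\rm free}_n(m,l)=\omega\bigl(\psi(1-l,n),\psi(1,n+m)\bigr)$.
Define an $n\times n$ matrix $T^{(n)}$ by
\begin{equation}
T^{(n)}_{qp}=\omega(X_p,Y_q),\qquad
X_1=e_0,\quad X_p=\psi(1,p)\ \ (p>1),\qquad
Y_n=e_n,\quad Y_q=\psi(q,n)\ \ (q<n).
\end{equation}
Iterating eq.~(\ref{psi}) gives
$\psi(1,n+m)=\sum_q[E_{n+m}\cdots E_{n+1}]_{1q}Y_q$ up to components with $k\ge n+1$, and
$\psi(1-l,n)=\sum_pX_p[E_0\cdots E_{1-l}]_{pn}$ up to components with $k\le-1$.
The omitted components do not contribute to $\omega$, which couples only neighbouring
indices. Therefore
\begin{equation}
\label{prodT}
\mathcal Z^{\rm free}_n(m,l)=\bigl[E_{n+m}\cdots E_{n+1}\;T^{(n)}\;E_0\cdots E_{1-l}\bigr]_{1n}.
\end{equation}

For the wall, extend the weights by $w_{ji}=w_{ij}$ and $w_{ii}=1$. For $1\le p,q\le n$ let
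$U^{(n)}_{pq}$ be the weight of the down-right paths from $(p,1)$ to $(q,n)$ which visit
the diagonal exactly once. Take a path counted by $\mathcal Z^{\rm wall}_n$, and reflect in
the diagonal the part which precedes its visit there. This gives
\begin{equation}
\label{prodU}
\mathcal Z^{\rm wall}_n(m,l)=\bigl[E_{1-m}\cdots E_0\;U^{(n)}\;E_{n+1}\cdots E_{n+l}\bigr]_{1n}.
\end{equation}
Both $T^{(n)}$ and $U^{(n)}$ depend only on the triangle $1\le i<j\le n$. Hence
Theorem~\ref{thm3} will follow from
\begin{equation}
\label{TU}
T^{(n)}\eqd U^{(n)} .
\end{equation}

From the definitions, $T^{(1)}=U^{(1)}=1$ and
\begin{equation}
\label{block}
T^{(n+1)}=\begin{pmatrix}E_{n+1}T^{(n)}&*\\0&\det E_{n+1}\end{pmatrix},\qquad
U^{(n+1)}=\begin{pmatrix}U^{(n)}E_{n+1}&*\\0&\det E_{n+1}\end{pmatrix}.
\end{equation}
We will show that the columns marked $*$ are given by the same function of the upper left
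block, and that the order of the factors in this block does not affect its law.

For an $n\times n$ matrix $M$, let $M[I|J]$ be its minor with rows $I$ and columns
$\{n+1-j:j\in J\}$. Put $I_k=\{1,\dots,k\}$ and $I_k'=\{1,\dots,k-1,k+1\}$. We call
$M[I_k|I_k]$ the \emph{corner minors} of $M$.

\begin{lemma}
\label{lem1}
For arbitrary positive weights, both $M=T^{(n)}$ and $M=U^{(n)}$ satisfy, for odd $k$,
\begin{equation}
\label{rel}
M[I_k|I_k]=0\quad(k\le n-1),\qquad M[I_k|I_k']=M[I_k'|I_k]\quad(k\le n-2).
\end{equation}
All minors of $U^{(n)}$ are nonnegative, and $U^{(n)}[I_k|I_k]>0$ for even $k\le n-1$.
\end{lemma}

\begin{proof}
\emph{The matrix $T$.} For $k\le n-1$ let $V_k$ be the span of the $k$ vectors
$\psi(r,n-k+r)$, $r=1,\dots,k$, and let $V_0=0$. The first of these vectors is $X_{n+1-k}$
and the last is $Y_k$. By eq.~(\ref{psi}), the sums of two consecutive ones span $V_{k-1}$.
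It follows that $V_k={\rm span}(Y_1,\dots,Y_k)$ and
\[
X_{n+1-k}-(-1)^{k-1}Y_k\in V_{k-1}.
\]
So the matrix $S_{jk}=T^{(n)}_{j,n+1-k}$, $1\le j,k\le n-1$, factorizes as $S=\Omega C$.
Here $\Omega_{ji}=\omega(Y_i,Y_j)$ is skew-symmetric, and $C$ is upper triangular with
diagonal entries $c_k=(-1)^{k-1}$.

Let $k$ be odd. Then $\det\Omega_{I_k,I_k}=0$, and so $\det S_{I_k,I_k}=0$. The
Cauchy-Binet formula also gives
\[
\det S_{I_k,I_k'}=c_1\cdots c_{k-1}c_{k+1}\det\Omega_{I_k,I_k'},\qquad
\det S_{I_k',I_k}=c_1\cdots c_k\det\Omega_{I_k',I_k}.
\]
These two numbers are equal, because $c_{k+1}=-c_k$ and
$\det\Omega_{I_k',I_k}=-\det\Omega_{I_k,I_k'}$. This proves eq.~(\ref{rel}) for $T$.

\emph{The matrix $U$.} Give the diagonal cells weight $\epsilon$. Every path from the first
column to the last one meets the diagonal, so the matrix of all such paths is
$\epsilon U+O(\epsilon^2)$. By the LGV lemma, a $k\times k$ minor of $U$ is the weight of
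the families of $k$ disjoint paths, with the corresponding end points, which occupy exactly
$k$ diagonal cells. In particular it is nonnegative.

Disjoint paths which start in rows $1,\dots,k$ fill the corner $i+j\le k+1$, since for
$d\le k$ the antidiagonal $i+j=d+1$ has $d$ cells and is crossed by $d$ of them. In the
same way, paths which end in the last $k$ rows fill the corner $i+j\ge2n+1-k$. Each of these
corners contains $\lceil k/2\rceil$ diagonal cells. For odd $k\le n-1$ this makes $k+1$
distinct diagonal cells, and so $U[I_k|I_k]=0$.

For $2r+1\le n$, each of the antidiagonals $i+j=2r+1$ and $i+j=2n+1-2r$ has exactly $r$
cells above the diagonal. Let $\mathcal S_r$ be the weight of the systems of $r$ disjoint
down-right paths which join these cells and stay strictly above the diagonal, multiplied by
the weights of all cells above the diagonal with $i+j\le2r$ or $i+j\ge2n+2-2r$.
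We have $\mathcal S_0=1$, and parallel zigzag paths show that $\mathcal S_r>0$.

If $k=2r\le n-1$, the two filled corners already contain $k$ diagonal cells. Between the
corners, $r$ paths must then stay on each side of the diagonal. Hence
$U[I_k|I_k]=\mathcal S_r^2>0$.

Finally let $k=2r-1\le n-2$, and consider $U[I_k|I_k']$. Since $I_k'\supset I_{k-1}$, the
corners $i+j\le2r$ and $i+j\ge2n+3-2r$ are filled. They contain $r+(r-1)=k$ diagonal cells,
so no other diagonal cell is used. The remaining end point $(n-k,n)$ lies above the
diagonal, on the antidiagonal $i+j=2n+1-2r$. Thus $r$ paths run above the diagonal and
$r-1$ paths below it. The occupied cells above the diagonal form a term of $\mathcal S_r$,
and those below it form the mirror image of a term of $\mathcal S_{r-1}$. Each pair of terms
occurs exactly once, since the steps in the filled regions are forced. Therefore
$U[I_k|I_k']=\mathcal S_r\mathcal S_{r-1}$. Rotating the square by $180^\circ$ gives the
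same value for $U[I_k'|I_k]$.
\end{proof}

\begin{lemma}
\label{lem2}
If $E$ has the law of $E_{n+1}$ and is independent of $U=U^{(n)}$, then
$(UE,\det E)\eqd(EU,\det E)$.
\end{lemma}

\begin{proof}
Consider a positive $n\times n'$ array $(x_{ij})$ with $n'\ge n$. Let $M$ be the product of
the matrices $E(\cdot)$ of its columns, from left to right. The \emph{shape} of the array is
the list of the corner minors of $M$. We use the following properties of the geometric
Robinson-Schensted-Knuth correspondence, taken from O'Connell, Sepp\"al\"ainen and Zygouras
\cite{OSZ} (eq.~(3.9), Theorems 3.1 and 3.2, and Section 5).

(i) The correspondence is a bijection onto the pairs $(\mathsf P,\mathsf Q)$ of positive
patterns with a common bottom row, and it preserves volume in logarithmic coordinates.
The bottom row encodes the shape. The pattern $\mathsf P$ encodes the minors of $M$ with
rows $1,\dots,r$ and columns $i-r+1,\dots,i$, for $r\le i\le n$. So it determines $M$, by a
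rule which does not depend on $n'$. The pattern $\mathsf Q$ determines the product of the
entries of each column, and the shape of the array formed by the first $n$ columns.

(ii) One has $\sum_{ij}1/x_{ij}=\mathcal F(\mathsf P)+\mathcal F'(\mathsf Q)$, where
$\mathcal F$ does not depend on $n'$. If $n'=n$, then $\mathcal F'-\mathcal F$ is a function
of the shape.

(iii) Symmetric arrays correspond to $\mathsf P=\mathsf Q$. For them the map
$(x_{ij})_{i\le j}\mapsto\mathsf P$ preserves logarithmic volume, and $\prod_ix_{ii}$ is a
function of the shape.

Let $\Lambda$ be the law of $M$ for an $n\times n$ array of independent weights distributed
as $w_{ij}$. Call a law \emph{central} if it has a density with respect to $\Lambda$ which
depends only on the shape. Note that $\prod_{ij}x_{ij}=\det M$ is a function of the shape.
By (i) and (ii), under $\Lambda$ the shape has a positive density, and given the shape the
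logarithmic density of $\mathsf P$ is proportional to $e^{-\mathcal F(\mathsf P)}$.
By (i)--(iii), the conditional law of $\mathsf P$ is the same in the following two cases,
so that $M$ is central in both:

(a) the symmetric $n\times n$ array whose law, for some $\zeta>0$, is proportional to
\begin{equation}
\label{sym}
\Bigl(\prod_{i,j}x_{ij}\Bigr)^{-\theta/2}\Bigl(\prod_ix_{ii}\Bigr)^{-\zeta}
\exp\Bigl(-\frac12\sum_{i,j}\frac1{x_{ij}}\Bigr)\prod_{i\le j}\frac{dx_{ij}}{x_{ij}};
\end{equation}

(b) the $n\times(n+1)$ array of independent weights, reweighted by any function of
$\mathsf Q$.

\noindent(A comparison of conditional laws of this kind is also used in \cite{Lou}.)

We now apply Gelfand's commutativity argument. Let $M^*$ be the reflection of $M$ in its
antidiagonal. This operation reverses the order of products, preserves the corner minors,
and maps $E(x_1,\dots,x_n)$ to $E(x_n,\dots,x_1)$. Hence it preserves $\Lambda$, and so it
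preserves every central law.

Let $M$ be central and $E$ independent of $M$. Reweight the law of $E$ by an arbitrary
bounded positive function of $\det E$. Then $M$ and $E$ remain independent, and still
$E^*\eqd E$. The product $ME$ belongs to case (b), so it is central, and
\[
ME\eqd(ME)^*=E^*M^*\eqd EM .
\]
Since the reweighting is arbitrary, $(ME,\det E)\eqd(EM,\det E)$ under the original law.

Apply this to case (a). Under the law (\ref{sym}) the entries with $i\le j$ are independent.
Those with $i<j$ are distributed as $w_{ij}$, and $1/(2x_{ii})$ is a gamma variable with
parameter $\theta/2+\zeta$. As $\zeta\to\infty$ we have $2\zeta x_{ii}\to1$ in probability.
Thus $2\zeta M\to U$ in law, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Assume eq.~(\ref{TU}) for some $n\ge1$. By Lemma~\ref{lem2},
\begin{equation}
\label{step}
\bigl(E_{n+1}T^{(n)},\det E_{n+1}\bigr)\eqd\bigl(E_{n+1}U^{(n)},\det E_{n+1}\bigr)
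\eqd\bigl(U^{(n)}E_{n+1},\det E_{n+1}\bigr).
\end{equation}
By Lemma~\ref{lem1} and the Cauchy-Binet formula, the corner minors of $U^{(n)}E_{n+1}$ of
even order at most $n-1$ are positive. By eq.~(\ref{step}), the same holds almost surely for
$E_{n+1}T^{(n)}$.

Let $M$ be either matrix in eq.~(\ref{block}), and use the relations (\ref{rel}) in size
$n+1$. For odd $k\le n$ the first relation is a linear equation for $M_{k,n+1}$. For odd
$k\le n-1$ the second is a linear equation for $M_{k+1,n+1}$. In both cases the coefficient
of the unknown is the corner minor of order $k-1$ of the upper left block, and the other
entries of the last column which occur have smaller row indices. Solving these equations in
order expresses the column $*$ as a function of the block, the same function for $T^{(n+1)}$
and for $U^{(n+1)}$. Now eq.~(\ref{step}) gives $T^{(n+1)}\eqd U^{(n+1)}$.
This proves eq.~(\ref{TU}) by induction, and eqs.~(\ref{prodT}) and (\ref{prodU}) give the
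theorem.
\end{proof}

\section{Continuum limit}

We use the intermediate disorder scaling of \cite{AKQ,CSZ}. Convergence results of this
type for non-intersecting paths and for positive paths were proved in \cite{CN,Parekh}.
We need a version which allows arbitrary end points, and we give its proof.

Take $\theta=2\sqrt N+2$ with $N\to\infty$, and write $(\theta-1)w=1+\sigma\eta$ with
$\sigma^2=1/(2\sqrt N)$. The variables $\eta$ have mean zero, variance one and bounded
fourth moments. Place them on the sites $(r,x)\in\mathbb Z^2$ with a fixed parity of $r+x$.
To a site we assign the rectangle
$[r/N,(r+1)/N)\times[(x-1)/\sqrt N,(x+1)/\sqrt N)$, on which we put
$\xi_N=\eta\,(2N^{-3/2})^{-1/2}$. By the central limit theorem and the Skorokhod
representation, we may assume that the integrals of $\xi_N$ over all rational rectangles
converge almost surely to those of $\xi$.

Consider the lattice versions of the two reference systems. These are a simple random walk
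killed at $0$, and two such walks killed when they meet. For a bridge of either system,
conditioned not to be killed, let $\mathcal W_N$ be the average over the bridge of
$\prod(1+\sigma\eta)$, the product being taken over the occupied sites.

\begin{lemma}
\label{lem3}
Suppose that the rescaled initial and final times of the bridge converge to $s<s'$, and
that its rescaled initial and final states converge to $\mathbf x$ and $\mathbf y$, with
$h(\mathbf x),h(\mathbf y)\ge0$. Then
$\mathcal W_N\to Z^{(\nu)}(s,\mathbf x;s',\mathbf y)/g^{(\nu)}_{s'-s}(\mathbf x,\mathbf y)$
in $L^2$. In particular the limit is nonnegative and $L^2$-continuous in its arguments.
\end{lemma}

\begin{proof}
\emph{Random walk estimates.} For $x\equiv j\pmod 2$ the transition probability of the free
walk is $P_j(x)=\pi^{-1}\int\cos^j\!q\;e^{iqx}dq$, where $|q|\le\pi/2$. The killed kernels are
\begin{align*}
G^{(1)}_j(u,v)&=\frac2\pi\int dq\,\cos^j\!q\,\sin(qu)\sin(qv),\\
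G^{(2)}_j(\mathbf u,\mathbf v)&=\frac1{2\pi^2}\iint dq_1dq_2\,(\cos q_1\cos q_2)^j
\det[e^{-iq_\alpha u_\beta}]\det[e^{iq_\alpha v_\beta}] .
\end{align*}
We have $\cos q\le e^{-q^2/2}$, $|\sin(qu)|\le|q|u$ and
$|\det[e^{iq_\alpha v_\beta}]|\le|q_1-q_2|h(\mathbf v)$. These bounds and dominated
convergence give
\begin{equation}
\label{llt}
\frac{G^{(\nu)}_j(\mathbf u,\mathbf v)}{h(\mathbf u)h(\mathbf v)}\le\frac C{j^{1+\nu/2}},
\qquad
N^{1+\nu/2}\,\frac{G^{(\nu)}_j(\mathbf u,\mathbf v)}{h(\mathbf u)h(\mathbf v)}
\to2^\nu g^{(\nu)}_\tau(\mathbf x,\mathbf y),
\end{equation}
the limit being valid whenever $j/N\to\tau>0$, $\mathbf u/\sqrt N\to\mathbf x$ and
$\mathbf v/\sqrt N\to\mathbf y$ with matching parities.

The function $h$ is harmonic for the killed system. Call the Markov chain with kernel
$G_j(\mathbf u,\mathbf v)h(\mathbf v)/h(\mathbf u)$ the $h$-process. The probability that it
occupies a site $x$ after $j$ steps is
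\[
P_j(x-u_1)+P_j(x-u_2)+\frac{f_j(x-u_2)-f_j(x-u_1)}{h(\mathbf u)},\qquad f_j(x)=xP_j(x),
\]
where $(u_1,u_2)$ stands for $(-u,u)$ if $\nu=1$. Integration by parts gives
$f_j(x)=(j/\pi)\int\cos^{j-1}\!q\,\sin q\,\sin(qx)\,dq$, which has Lipschitz constant at
most $Cj^{-1/2}$. Hence, from any initial state,
\begin{equation}
\label{occ}
\Prob\bigl(\text{the $h$-process occupies $x$ after $j$ steps}\bigr)\le C(1+j)^{-1/2}.
\end{equation}
By eq.~(\ref{llt}), the bridge observed until $\delta N$ steps before its end has a density
at most $C_\delta$ with respect to the $h$-process. The same holds for the time-reversed
bridge.

\emph{The tail of the expansion.} Expand the product:
\[
\mathcal W_N=1+\sum_{k\ge1}\sigma^k\sum_{|D|=k}\Prob(D\text{ is occupied})\prod_{z\in D}\eta_z .
\]
The terms are orthogonal. The squared norm of the $k$-th one is $\sigma^{2k}\E\binom Lk$,
where $L$ is the number of sites shared by two independent bridges. For two independent
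$h$-processes run for $O(N)$ steps, eq.~(\ref{occ}) and the Markov property bound the mean
number of $k$-element sets of meeting times by $(C\sqrt N)^k/\Gamma(1+k/2)$. At most two
sites are shared at any one time. Applying this to both halves of the bridges, and using the
Cauchy-Schwarz inequality, we find that $\E e^{cL/\sqrt N}$ stays bounded as $N\to\infty$,
for every $c$. So the squared norm of the $k$-th term is at most $C2^{-k}$, and it suffices
to treat each $k$ separately.

\emph{Convergence of the kernels.} The $k$-th term is a multiple integral against $\xi_N$
with the kernel $(\sqrt N/2)^k\,\Prob(D\text{ is occupied})$. Call $D$ bad if one of its sites
is within $\delta N$ steps of an end of the bridge, or if two of its sites are within
$\delta N$ steps of each other. Let $L_1$ count the shared sites of the first kind, and $L_2$
the pairs of shared sites of the second kind. Applying eq.~(\ref{occ}) on the first and on
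the last two thirds of the bridges, we get $\E L_1\le C\sqrt{\delta N}$ and
$\E L_2\le C\sqrt\delta\,N$ for small $\delta$ and large $N$. Since $L_1\le L$ and
$L_2\le L^2$, the Cauchy-Schwarz inequality bounds the contribution of the bad sets to the
squared norm by
\[
\sigma^{2k}\,\E\bigl[L_1L^{k-1}+L_2L^{k-2}\bigr]\le C_k\delta^{1/4}.
\]

Now fix $k$ rescaled times, separated from each other and from the ends by more than
$\delta$. By eq.~(\ref{llt}), the rescaled joint density of the states at these times
converges pointwise to that of the Brownian bridge. By Scheff\'e's lemma it converges in
$L^1$, and so the kernel converges to $\rho_k$ in $L^1$ of the space variables.
By eq.~(\ref{occ}) the kernel is bounded by a constant $C_{k,\delta}$, so it also converges
in $L^2$. We integrate over the times by bounded convergence and let $\delta\to0$, using
Fatou's lemma for $\rho_k$. This shows that the kernel converges to $\rho_k$ in $L^2$ of all
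variables.

Finally, approximate $\rho_k$ in $L^2$ by linear combinations of products of indicators of
rational rectangles with disjoint time intervals. For such a product the multiple integral is
a product of independent block sums. These converge in probability and have bounded fourth
moments, so their product converges in $L^2$. The isometry of multiple integrals completes
the proof. Continuity of the limit follows because the approximating sequence of end points
was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
From eq.~(\ref{g}) we have $g^{(1)}_t(0,b)=2p_t(b)/t$ and
$g^{(2)}_t((-a,b),(x,x))=p_t(x+a)p_t(x-b)/t$. Also, $\frac12bg^{(1)}_s(0,b)$ is the density
of the Brownian first passage time to the level $b$, and these densities form a convolution
semigroup in $b$. It follows that
\begin{equation}
\label{mean}
\E Z^{\rm free}_t(a,b)=\E Z^{\rm wall}_{2t}(a,b)=g^{(1)}_{2t}(0,a+b).
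\end{equation}
Put $n=\lfloor tN\rfloor$ and $(m,l)=(\lfloor a\sqrt N\rfloor,\lfloor b\sqrt N\rfloor)$,
except that $(m,l)=(0,1)$ if $a=b=0$. We claim that each of the two lattice partition
functions, divided by its mean, converges in $L^1$ to the corresponding continuum partition
function divided by its mean. Since this convergence is joint in finitely many $(a,b)$,
Theorem~\ref{thm3} and eq.~(\ref{mean}) will then give eq.~(\ref{main}). A lattice partition
function divided by its mean is the average of $\prod(1+\sigma\eta)$ over a uniformly chosen
configuration.

\emph{The wall.} Use the coordinates $r=i+j$ and $x=j-i$. The path goes from height $m$ to
height $l$ in $J=2n+m+l-2$ steps. If $ab=0$, then after one forced step is removed it is a
bridge with $\nu=1$, and Lemma~\ref{lem3} applies.

Let $a,b>0$. The path touches the wall after $j$ steps with probability
$\chi_j(m)\chi_{J-j}(l)/\chi_J(m+l)$, where $\chi_j(x)=xP_j(x)/j$ is the first passage
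probability of the walk. By the local limit theorem and Scheff\'e's lemma, the density of the
rescaled touching time converges in $L^1$ to
\[
\frac{ab}{2(a+b)}\;\frac{g^{(1)}_s(a,0)\,g^{(1)}_{2t-s}(0,b)}{g^{(1)}_{2t}(0,a+b)} .
\]
Given this time, the average is a product of two independent factors $\mathcal W_N$. The
product has mean one and converges in $L^1$ by Lemma~\ref{lem3}. Dominated convergence in
$s$ proves the claim.

\emph{The free end.} Use the coordinates $r=n-(j-i)$ and $x=n+1-(i+j)$. The legs start at
$(r,x)=(1-m,-m)$ and $(1-l,l)$, and they end at neighbouring sites at time $n-1$.

Suppose first that two legs start at a common time $O(\sqrt N)$, from a state $\mathbf u$
with $\mathbf u/\sqrt N\to(-a,b)$, and make $j$ steps. Denote the corresponding average by
$\mathcal H_N(\mathbf u)$. Summing the $2\times2$ determinant over the final position gives
\[
\sum_xG^{(2)}_j\bigl(\mathbf u,(x-1,x+1)\bigr)=G^{(1)}_{2j}\bigl(h(\mathbf u),2\bigr).
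\]
By eq.~(\ref{llt}) and Scheff\'e's lemma, the density of the rescaled final position
converges in $L^1$ to $g^{(2)}_t((-a,b),(x,x))/g^{(1)}_{2t}(0,a+b)$. Given this position we
have a bridge with $\nu=2$. As before, Lemma~\ref{lem3} and dominated convergence give
\begin{equation}
\label{HN}
\mathcal H_N(\mathbf u)\to Z^{\rm free}_t(a,b)/\E Z^{\rm free}_t(a,b)\quad\text{in }L^1 .
\end{equation}

In fact one leg starts $|l-m|=O(\sqrt N)$ steps before the other. If $a=b=0$, this is a
single forced step, whose factor $1+\sigma\eta$ tends to one. If $a+b>0$, the average equals
\[
\sum_x\mathcal Y_N(x)\,\varrho_N(x)\,\mathcal H_N(\mathbf u_x).
\]
Here $x$ is the displacement of the early leg during these steps, and $\mathbf u_x$ is the
resulting state. The factor $\mathcal Y_N(x)$ is the partition function of a free walk with
this displacement. It has mean $P_{|l-m|}(x)$ and is independent of all the $\mathcal H_N$.
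The factor $\varrho_N(x)$ is proportional to $G^{(1)}_{2j}(h(\mathbf u_x),2)$, and is
normalized by $\sum_xP_{|l-m|}(x)\varrho_N(x)=1$.

By eq.~(\ref{llt}), $\varrho_N$ is bounded and tends to one uniformly on $|x|\le N^{1/3}$.
The probability of this range tends to one, and eq.~(\ref{HN}) holds uniformly on it.
By independence we may therefore replace $\varrho_N(x)\mathcal H_N(\mathbf u_x)$ with
$\mathcal H_N(\mathbf u_{x_0})$, for a single $x_0$ in the range, with an error $o(1)$ in
$L^1$. Lastly, $\sum_x\mathcal Y_N(x)$ has mean one and second moment $\E(1+\sigma^2)^L$,
where now $L\le C\sqrt N$ and $\E L=O(N^{1/4})$. So it tends to one in $L^2$, and the claim
is proved.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Theorem 1.1 of \cite{Parekh} states that $Z_A(2t,0)\eqd\lim_{x\to0}Z_{\rm Dir}(2t,x)/x$,
where $Z_{\rm Dir}$ is the Dirichlet solution with the initial condition
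$e^{\mathcal B(a)-(A+1/2)a}$. By linearity,
\[
Z_{\rm Dir}(2t,x)/x=\int_0^\infty da\;a\,e^{\mathcal B(a)-(A+1/2)a}\,Z^{(1)}(0,a;2t,x).
\]
The $L^2$-continuity of $Z^{(1)}$ and the Gaussian decay of its mean allow us to let $x\to0$
under the integral. Now apply Theorem~\ref{thm1} with $b=0$.
\end{proof}

\section{Limiting distribution of the free energy}

We begin with an exact calculation for $N\ge2$ standard Brownian motions
$\lambda_1(\tau)\ge\dots\ge\lambda_N(\tau)$, started at zero and conditioned never to collide.
For $x>0$ and $\alpha>0$ define
\begin{equation}
\label{phi}
\varphi_N(x)=\frac1{2\pi i}\int_{\mathcal C}dz\,e^{-xz}\Bigl(\frac{1+z}{1-z}\Bigr)^N,\qquad
D_\pm(\alpha)=\det\bigl[1\pm\varphi_N(x+y+2\alpha)\bigr]_{L^2(0,\infty)},
\end{equation}
where $\mathcal C$ runs from $\infty e^{-i\pi/3}$ to $\infty e^{i\pi/3}$ and passes to the
left of $z=1$. The first formula in the next lemma is a form of the known result behind
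$F_1$ \cite{CQR,NR}. It comes from the reflection group of type $B$, and the second formula
comes from the group of type $D$.

\begin{lemma}
\label{lem4}
For $\alpha>0$,
\begin{align}
\label{typeB}
\Prob\bigl(\lambda_1(\tau)<\alpha+\tau\text{ for all }\tau\bigr)&=D_-(\alpha),\\
\label{typeD}
\Prob\bigl(\lambda_1(\tau)+\lambda_2(\tau)<2(\alpha+\tau)\text{ for all }\tau\bigr)
&=\tfrac12\bigl[D_-(\alpha)+D_+(\alpha)\bigr].
\end{align}
\end{lemma}

\begin{proof}
Put $y_i(\tau)=\alpha+\tau-\lambda_i(\tau)$, and let $\Delta$ denote the Vandermonde product.
The process $y$ starts at $(\alpha,\dots,\alpha)$. It is the Doob transform by
$\Delta(y)e^{\sum y_i-N\tau/2}$ of Brownian motion killed on leaving $\{y_1<\dots<y_N\}$.
The two events say that for $\tau>0$ it stays in the chambers
\[
\mathcal K_B=\{0<y_1<\dots<y_N\},\qquad\mathcal K_D=\{|y_1|<y_2<\dots<y_N\}.
\]
For $\mu,y\in\mathbb R^N$ put
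\[
\Phi_\pm(\mu,y)=\frac{\det[e^{\mu_iy_j}\pm e^{-\mu_iy_j}]}{\det[e^{\mu_iy_j}]}.
\]
Both determinants are divisible by $\Delta(\mu)\Delta(y)$. For the denominator the quotient
is positive, by the Harish-Chandra-Itzykson-Zuber formula. So $\Phi_\pm$ is real analytic on
all of $\mathbb R^{2N}$.

Let $(\Phi,\mathcal K)$ be either $(\Phi_-,\mathcal K_B)$ or
$(\frac12[\Phi_-+\Phi_+],\mathcal K_D)$. The numerator of $\Phi$ is
$\sum_R\det(R)\,e^{\mu\cdot Ry}$, where $R$ runs over the reflection group of $\mathcal K$.
This group consists of all signed permutations in the first case, and of those with an even
number of sign changes in the second.

Let $0<\mu_1<\dots<\mu_N$ and $y\in\mathcal K$. By the reflection principle \cite{BBO}, the
numerator multiplied by $e^{-\mu\cdot y}$ is the probability that a Brownian motion with
drift $\mu$, started at $y$, never leaves $\mathcal K$. The denominator has the same meaning
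for the larger chamber $\{y_1<\dots<y_N\}$. Hence $0\le\Phi\le1$. By continuity, the function
$u(y)=\Phi((1,\dots,1),y)$ satisfies $0\le u\le1$ on the closure of $\mathcal K$.

The numerator is an eigenfunction of the Laplacian with eigenvalue $|\mu|^2$. In the limit,
$u(y)\Delta(y)e^{\sum y_i}$ is an eigenfunction with eigenvalue $N$, so $u(y(\tau))$ is a
local martingale. The process can leave $\mathcal K_B$ only through $y_1=0$, and
$\mathcal K_D$ only through $y_1+y_2=0$. On this wall $u=0$, by antisymmetry. Moreover,
\[
\Phi_\pm((1,\dots,1),y)=\det\bigl[y_j^{i-1}\pm(-y_j)^{i-1}e^{-2y_j}\bigr]/\Delta(y).
\]
Writing this ratio as a determinant of divided differences, we see that for $y_1\ge0$ it
differs from one by at most $e^{-2y_1}$ times a polynomial in $y_N$. Since
$y_i(\tau)/\tau\to1$ almost surely, $u(y(\tau))\to1$. Optional stopping now shows that the
required probability is $u(\alpha,\dots,\alpha)$.

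By analyticity we may compute this value by first setting $y=(\alpha,\dots,\alpha)$, with
distinct positive $\mu_i$. If $\ell_j$ are the Lagrange interpolation polynomials for the
nodes $\mu_j$, then
\[
\Phi_\pm=\frac{\det[\mu_i^{j-1}\pm e^{-2\alpha\mu_i}(-\mu_i)^{j-1}]}{\det[\mu_i^{j-1}]}
=\det\bigl[\delta_{ij}\pm e^{-2\alpha\mu_i}\ell_j(-\mu_i)\bigr]
=\det\Bigl[\delta_{ij}\pm\frac{d_i\,e^{-2\alpha\mu_i}}{\mu_i+\mu_j}\Bigr],
\]
where $d_i=\prod_k(\mu_k+\mu_i)/\prod_{k\ne i}(\mu_k-\mu_i)$ and the last step is a diagonal
conjugation. This is the Fredholm determinant of $1\pm\varphi(x+y+2\alpha)$ on
$L^2(0,\infty)$, with
\[
\varphi(x)=\sum_id_i\,e^{-\mu_ix}
=\frac1{2\pi i}\int_{\mathcal C}dz\,e^{-xz}\prod_k\frac{\mu_k+z}{\mu_k-z}
\]
for $\mu_k$ near one. Letting all $\mu_k\to1$ gives $D_\pm(\alpha)$.
\end{proof}

\begin{proof}[Proof of eq.~(\ref{airy})]
Put $\kappa=(2N)^{1/3}$. Substituting $z=v/\kappa$ in eq.~(\ref{phi}), we get
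\[
\kappa\,\varphi_N(2N+\kappa s)=\frac1{2\pi i}\int dv\,
\exp\Bigl\{2N\Bigl[\artanh\frac v\kappa-\frac v\kappa\Bigr]-sv\Bigr\}.
\]
Take the contour made of the rays $\arg v=\pm\pi/3$, $|v|\ge2$, and the segment of
${\rm Re}\,v=1$ which joins them. For $z=re^{\pm i\pi/3}$,
\[
\frac d{dr}\,{\rm Re}\,[\artanh z-z]=-\frac{r^2(1+r^2/2)}{1+r^2+r^4}\le-\frac12\min(r^2,1).
\]
So on the rays the first term in the exponent has real part at most
$-\frac16\min(|v|^3,\kappa^2|v|)$, while on compact sets it converges to $v^3/3$.
Hence $\kappa\varphi_N(2N+\kappa s)\to\Ai(s)$. Since ${\rm Re}\,v\ge1$ on the contour, we also
have $|\kappa\varphi_N(2N+\kappa s)|\le C(s_0)e^{-s}$ for $s\ge s_0$ and large $N$.
Hadamard's inequality justifies the limit in the Fredholm series:
\begin{equation}
\label{Dlim}
D_\pm\bigl(N+2^{-2/3}N^{1/3}s\bigr)\to\det(1\pm B_s).
\end{equation}

For $\tau=N+2N^{2/3}y\ge0$ define
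$\mathcal L_i^N(y)=N^{-1/3}[\lambda_i(\tau)-\tau-N]$. The curves $\mathcal L^N_i$ converge
jointly in law to $\mathcal A_i(y)-y^2$, uniformly on compact sets \cite{CH14,DOV}.
By eqs.~(\ref{typeD}), (\ref{Dlim}) and (\ref{F4}),
\begin{equation}
\label{prelim}
\Prob\bigl(\mathcal L_1^N(y)+\mathcal L_2^N(y)<2^{1/3}s\text{ for all }y\bigr)\to F_4(s).
\end{equation}

It remains to control large $|y|$. By Brownian scaling, eq.~(\ref{typeB}) also gives the
probability that $\lambda_1(\tau)<\alpha/\beta+\beta\tau$ for all $\tau$, for any $\beta>0$.
Take $\alpha=N+cN^{1/3}$ and $\beta=1\mp N^{-1/3}$. The two events become
$\mathcal L_1^N(y)<c+1+o(1)\mp2y$, with an error term which does not depend on $y$. Thus,
with probability at least $1-2[1-F_1(2^{2/3}c)]-o(1)$,
\[
\mathcal L_2^N(y)\le\mathcal L_1^N(y)\le c+2-2|y|\quad\text{for all }y .
\]
Since $c$ is arbitrary, the supremum of $\mathcal L_1^N+\mathcal L_2^N$ converges in law to the
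maximum in eq.~(\ref{airy}). The result follows from eq.~(\ref{prelim}) and the continuity of
$F_4$.
\end{proof}

\begin{proof}[Proof of eqs.~(\ref{gsefree}) and (\ref{gsewall})]
Write $Z_1(x)=Z(t;0,x)$ and $Z_2(x)=Z^{(2)}(0,(0,0);t,(x,x))$. Both have continuous positive
versions \cite{LW}. Put $\gamma=(t/2)^{1/3}$ and $x=2^{1/3}t^{2/3}y$. We use two known facts.

(i) Up to deterministic constants of order $\ln t$, the functions $\ln Z_1$ and
$\ln(Z_2/Z_1)$ are the two top curves of the KPZ line ensemble \cite{CH16,Nica}. This ensemble
converges to the Airy line ensemble \cite{conv,AH}. Thus
$\gamma^{-1}[\ln Z_2(x)+t/12]$ converges in law to $\mathcal A_1(y)+\mathcal A_2(y)-2y^2$,
uniformly on compact sets.

(ii) The variables $\Theta_t=\sup_y\{\gamma^{-1}[\ln Z_1(x)+t/24]+y^2/2\}$, $t\ge1$, are
bounded above in probability, uniformly in $t$ (\cite{CGH}, Proposition 4.2).

We also need the bound
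\begin{equation}
\label{ratio}
\E\bigl[Z_2(x)/Z_1(x)^2\bigr]\le1/t ,
\end{equation}
which corresponds to the mean non-crossing probability found in \cite{DLLD}. To prove it,
take $x_1<x_2$ and $y_1<y_2$, and put $Z_{ij}=Z(t;x_i,y_j)$. By eq.~(\ref{KM}) and the
inequality $1-r\le-\ln r$,
\[
h(\mathbf x)h(\mathbf y)\,\frac{Z^{(2)}(0,\mathbf x;t,\mathbf y)}{Z_{11}Z_{22}}
\le\ln\frac{Z_{11}Z_{22}}{Z_{12}Z_{21}} .
\]
The variable $\ln[Z_{ij}/p_t(y_j-x_i)]$ is integrable \cite{MF}. By the shear invariance of
white noise its law does not depend on the end points. So the right hand side has the same
mean as the corresponding expression in heat kernels, namely $h(\mathbf x)h(\mathbf y)/t$.
Letting $\mathbf x\to(0,0)$ and $\mathbf y\to(x,x)$, we obtain eq.~(\ref{ratio}) from Fatou's
lemma.

Now split the integral $Z^{\rm free}_t(0,0)=\int Z_2(x)\,dx$ at $|y|=R$. By (i) and the
Laplace method,
\[
\gamma^{-1}\Bigl[\ln\int_{|y|\le R}Z_2(x)\,dx+\frac t{12}\Bigr]\to
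\max_{|y|\le R}\bigl[\mathcal A_1(y)+\mathcal A_2(y)-2y^2\bigr]
\]
in law. By the definition of $\Theta_t$,
\[
\int_{|y|>R}Z_2(x)\,dx\le e^{-t/12+\gamma(2\Theta_t-R^2/2)}
\int\frac{Z_2(x)}{Z_1(x)^2}\,e^{-\gamma y^2/2}\,dx .
\]
By eq.~(\ref{ratio}), the last integral has mean $O(t^{-1/3})$. So, with probability tending
to one, the outer part is at most $e^{-t/12+\gamma(2\Theta_t-R^2/2)}$. We let $t\to\infty$ and
then $R\to\infty$, and use (ii). It follows that
$\gamma^{-1}[\ln Z^{\rm free}_t(0,0)+t/12]$ converges in law to the maximum in
eq.~(\ref{airy}). Since $2^{1/3}\gamma=t^{1/3}$, this is eq.~(\ref{gsefree}).
Theorem~\ref{thm1} with $a=b=0$ turns it into eq.~(\ref{gsewall}).
\end{proof}

\section{Conclusions}

Write the free energy of the two polymers with coinciding initial points as
$-\ln Z^{\rm free}_t(0,0)=t/12+t^{1/3}\tilde f$. By Theorem~\ref{thm2}, the probability that
$\tilde f$ exceeds $f$ converges to
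\begin{equation}
W(f)=\tfrac12\bigl[\det(1-B_{-f})+\det(1+B_{-f})\bigr].
\end{equation}
The first determinant alone is the answer of \cite{D12} for one polymer with a free end.
The difference has a simple origin. A barrier for the top curve is a mirror of a reflection
group of type $B$. A barrier for the sum of the two top curves is a mirror of a group of type
$D$, which contains only even numbers of sign changes.

The finite time identity rests on three points. First, both partition functions are entries
of products of triangular matrices, eqs.~(\ref{prodT}) and (\ref{prodU}), and only the middle
factors differ. Second, the two middle factors satisfy the same polynomial relations
(\ref{rel}). For the free end these come from skew symmetry, and for the wall they come from
counting diagonal cells. Third, the two factors grow by multiplication from opposite sides,
eq.~(\ref{block}), and for log-gamma weights the order does not affect the law.

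Theorem~\ref{thm1} concerns a fixed length $t$, and pairs of initial points which enclose a
common point. It does not describe the stationary process obtained by moving two coinciding
initial points together along the line. The one-point law of this process converges to $F_4$,
and finding its multi-point distributions is a natural next problem.

\begin{thebibliography}{99}

\bibitem{GUE} G.~Amir, I.~Corwin and J.~Quastel, Comm. Pure Appl. Math. {\bf 64}, 466 (2011);
T.~Sasamoto and H.~Spohn, Phys. Rev. Lett. {\bf 104}, 230602 (2010);
P.~Calabrese, P.~Le Doussal and A.~Rosso, EPL {\bf 90}, 20002 (2010);
V.~Dotsenko, EPL {\bf 90}, 20003 (2010).

\bibitem{CLD} P.~Calabrese and P.~Le Doussal, Phys. Rev. Lett. {\bf 106}, 250603 (2011);
P.~Le Doussal and P.~Calabrese, J. Stat. Mech. P06001 (2012).

\bibitem{D12} V.~Dotsenko, \emph{Replica Bethe ansatz derivation of the GOE Tracy-Widom
distribution in one-dimensional directed polymers with free boundary conditions},
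arXiv:1209.3603.

\bibitem{FS} P.~L.~Ferrari and H.~Spohn, J. Phys. A {\bf 38}, L557 (2005).

\bibitem{TW} C.~A.~Tracy and H.~Widom, Commun. Math. Phys. {\bf 177}, 727 (1996).

\bibitem{BR} J.~Baik and E.~M.~Rains, Duke Math. J. {\bf 109}, 205 (2001).

\bibitem{GLD} T.~Gueudr\'e and P.~Le Doussal, EPL {\bf 100}, 26006 (2012).

\bibitem{IMS} T.~Imamura, M.~Mucciconi and T.~Sasamoto, \emph{Solvable models in the KPZ class:
approach through periodic and free boundary Schur measures}, arXiv:2204.08420.

\bibitem{OW} N.~O'Connell and J.~Warren, Commun. Math. Phys. {\bf 341}, 1 (2016).

\bibitem{Parekh} S.~Parekh, \emph{Positive random walks and an identity for half-space SPDEs},
arXiv:1901.09449.

\bibitem{CH14} I.~Corwin and A.~Hammond, Invent. Math. {\bf 195}, 441 (2014).

\bibitem{J} K.~Johansson, Commun. Math. Phys. {\bf 242}, 277 (2003).

\bibitem{CQR} I.~Corwin, J.~Quastel and D.~Remenik, Commun. Math. Phys. {\bf 317}, 347 (2013).

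\bibitem{BBCW} G.~Barraquand, A.~Borodin, I.~Corwin and M.~Wheeler, Duke Math. J. {\bf 167},
2457 (2018).

\bibitem{JK} I.-S.~Jang and J.-H.~Kwon, \emph{Quantum nilpotent subalgebras of classical quantum
groups and affine crystals}, arXiv:1810.02103, Theorems 3.12 and 4.9.

\bibitem{BOZ} E.~Bisi, N.~O'Connell and N.~Zygouras, \emph{The geometric Burge correspondence
and the partition function of polymer replicas}, arXiv:2001.09145.

\bibitem{BW} G.~Barraquand and S.~Wang, \emph{An identity in distribution between full-space and
half-space log-gamma polymers}, arXiv:2108.08737.

\bibitem{Syed} F.~Syed, \emph{From the persymmetric to the half-space Airy sheet},
arXiv:2612.06261.

\bibitem{Sep} T.~Sepp\"al\"ainen, Ann. Probab. {\bf 40}, 19 (2012).

\bibitem{OSZ} N.~O'Connell, T.~Sepp\"al\"ainen and N.~Zygouras, Invent. Math. {\bf 197}, 361
(2014); arXiv:1210.5126.

\bibitem{Lou} Y.~Lou, \emph{Invariance in half-space last passage percolation and directed
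polymers}, arXiv:2610.37694.

\bibitem{AKQ} T.~Alberts, K.~Khanin and J.~Quastel, Ann. Probab. {\bf 42}, 1212 (2014).

\bibitem{CSZ} F.~Caravenna, R.~Sun and N.~Zygouras, J. Eur. Math. Soc. {\bf 19}, 1 (2017).

\bibitem{CN} I.~Corwin and M.~Nica, \emph{Intermediate disorder directed polymers and the
multi-layer extension of the stochastic heat equation}, Electron. J. Probab. {\bf 22} (2017).

\bibitem{NR} G.~B.~Nguyen and D.~Remenik, Ann. Inst. H. Poincar\'e Probab. Statist. {\bf 53},
2005 (2017).

\bibitem{BBO} P.~Biane, P.~Bougerol and N.~O'Connell, Duke Math. J. {\bf 130}, 127 (2005),
Section 5.

\bibitem{DOV} D.~Dauvergne, J.~Ortmann and B.~Vir\'ag, Acta Math. {\bf 229}, 201 (2022).

\bibitem{LW} C.~H.~Lun and J.~Warren, \emph{Continuity and strict positivity of the multi-layer
extension of the stochastic heat equation}, Electron. J. Probab. {\bf 25} (2020).

\bibitem{CH16} I.~Corwin and A.~Hammond, Probab. Theory Relat. Fields {\bf 166}, 67 (2016).

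\bibitem{Nica} M.~Nica, \emph{Intermediate disorder limits for multi-layer semi-discrete directed
polymers}, Electron. J. Probab. {\bf 26} (2021).

\bibitem{conv} X.~Wu, \emph{Convergence of the KPZ line ensemble}, Int. Math. Res. Not. (2023),
which builds on J.~Quastel and S.~Sarkar, J. Amer. Math. Soc. {\bf 36}, 251 (2023);
B.~Vir\'ag, arXiv:2008.07241; and E.~Dimitrov and K.~Matetski, Ann. Probab. {\bf 49}, 2477 (2021).

\bibitem{AH} A.~Aggarwal and J.~Huang, \emph{Strong characterization for the Airy line ensemble},
arXiv:2308.11908.

\bibitem{CGH} I.~Corwin, P.~Ghosal and A.~Hammond, Ann. Probab. {\bf 49}, 832 (2021).

\bibitem{DLLD} A.~De Luca and P.~Le Doussal, Phys. Rev. E {\bf 92}, 040102 (2015).

\bibitem{MF} G.~R.~Moreno Flores, Ann. Probab. {\bf 42}, 1635 (2014).

\end{thebibliography}

\end{document}
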